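# Combining coverage guarantees for longitudinal data

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction intervals for longitudinal data should cover correctly in several senses at once: across the population at each date, along each series, over time windows and within subgroups. Existing methods handle particular combinations. We give a general answer to which guarantees can coexist, and at what cost.

We measure the price of a guarantee by the conditional coverage error it forces, and determine this price exactly for a single guarantee. We then prove that **any number of two-sided guarantees can be enforced together, on every data set, for a constant times the sum of their separate prices**, up to an additive constant. Tolerances grow by a constant factor, so exact guarantees stay exact. The number of randomised intervals is at most proportional to this total. All constants depend only on the significance level. The proof uses a Bernoulli analogue of the Gaussian correlation inequality and an online rounding scheme.

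As an application, we obtain exact finite-sample cross-sectional coverage together with coverage of every series on every time window, and find the optimal order of the resulting conditional coverage error.

## 1 Introduction

Conformal prediction attaches a coverage guarantee to an arbitrary predictive model. For one exchangeable sample there is a standard guarantee to ask for. For a panel of time series there are many. A hospital may want 90% of its patients covered each day, each patient covered on 90% of days, no long run of failures, and the same accuracy in every age band.

Lin et al. (2022) singled out the first two requirements, called cross-sectional and longitudinal coverage. Their TQA-B method can lose a fixed amount of cross-sectional coverage in the worst-case bound. Their TQA-E method obtains long-run coverage through infinitely wide intervals, and its finite-sample guarantee assumes that score ranks have no temporal dependence. The LPCI method of Batra et al. (2023) instead aims at conditional coverage, by fitting a quantile model to the panel of residuals. Its guarantees are asymptotic, and its authors leave finite-sample cross-sectional coverage open.

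The underlying difficulty is general. To enforce a guarantee, a method must move its intervals away from those of its model. This damages conditional coverage, and it disturbs whatever other guarantee is being enforced. Two guarantees that are cheap separately might therefore be very expensive together.

We show that this does not happen for two-sided guarantees, meaning arbitrary collections of bounds on the absolute values of weighted coverage errors. Our procedure, Jointly Enforced Conformal Inference (JECI), wraps any base model, including LPCI. There are three results.

1. The price of one guarantee is given by an explicit recursion. It is within constant factors of $\log(1/P)$, where $P$ is the probability that independent errors meet the guarantee by chance (Theorem 2.3).
2. Prices of two-sided guarantees add, up to constants that depend on neither the panel size nor the number of guarantees (Theorem 2.6, the main result).
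3. For $N$ series of length $T$, consider exact coverage at every date and along every series, with a discrepancy of at most $D$ errors on every window. The optimal mean squared conditional coverage error is of order $\log N/N+\log T/T+D^{-2}$ (Theorem 3.2).

None of these results assumes stationarity or mixing. They concern what is statistically possible, and the general procedure takes exponential time.

### 1.1 Related work

Conformal methods for panels include Stankevičiūtė et al. (2021), the two papers above, Tu and Giesecke (2026) and Liu and Xu (2026). For a single stream, Gibbs and Candès (2021) enforce long-run coverage and Bastani et al. (2022) enforce coverage within groups. Gibbs et al. (2025) treat overlapping groups of exchangeable data.

Srinivas (2026) studies the efficiency lost to online coverage. Closest in aim is Gui et al. (2026), who ask how far a method that enforces long-run coverage must depart from an oracle on i.i.d. data. They treat that particular guarantee, with a different measure of cost. We know of no earlier theorem on combining arbitrary guarantees.

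Theorem 2.3 is an elementary dynamic programme in the style of Cover (1965). Sandroni (2003) showed that an ignorant forecaster can pass tests which the truth passes with high probability. Our guarantees may instead be ones that an oracle almost never meets.

The main theorem needs a correlation inequality. Harris (1960) gives one for monotone events, and Royen (2014) for symmetric convex sets under Gaussian measure. Regev and Stephens-Davidowitz (2017) give one for sublattices under discrete Gaussians. Our proof draws on several earlier ideas:

- Subtracting two vectors with the same short description is the entropy method of Beck (1981) and Spencer (1985).
- Dereich et al. (2003) relate short descriptions to small-ball probabilities for Gaussian measures.
- Coupling one coordinate at a time follows Marton (1986). Sums of independent conditioned vectors appear in Nederlof et al. (2021) and Jain et al. (2021).
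- Rounding by a martingale that freezes coordinates appears in Deville and Tillé (2004) and Lovett and Meka (2015).

The additional steps here are a dimension-free description bound for arbitrary subsets of the cube, and a rounding scheme that respects the order in which outcomes arrive.

## 2 Methodology

We observe $(X_t^{(g)},Y_t^{(g)})$ for groups $g\le N$ and dates $t\le T$. The $n=NT$ cells are processed date by date, and one at a time within each date. We index them by $i=1,\dots,n$, or by $(g,t)$. As in the cross-sectional setting of Lin et al., an interval may thus use current outcomes of other groups, here those earlier in the order.

Fix $\alpha\in(0,1/2]$ and put $\sigma^2=\alpha(1-\alpha)$. Let $\mu$ be the law of $n$ independent Bernoulli$(\alpha)$ variables. The letters $c,C$ denote positive constants that depend only on $\alpha$ and may change between lines.

At cell $i$ a procedure issues a set $\widehat C_i$ and incurs the error $e_i=\mathbf 1\{Y_i\notin\widehat C_i\}$. It may use a random seed independent of the data. We call the empty set and the whole outcome space *trivial* sets.

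Exact coverage generally requires some randomisation. We therefore allow *forced* cells, where the procedure records a number $\bar e_i\in[0,1]$ and issues a trivial set, choosing the empty one with probability $\bar e_i$. At all other cells, called *ordinary*, it records $\bar e_i=e_i$. Write $z_i=\bar e_i-\alpha$.

**Definition 2.1 (Two-sided guarantee).** A two-sided guarantee is a nonempty convex set $K\subseteq\mathbb R^n$ with $K=-K$. A procedure *enforces* $K$ if $z\in K$ on every data set. The *exponent* of $K$ is
$$\ell(K)=-\log\max_{x\in\mathbb R^n}\mu(x+K).$$

Any family of constraints $|\sum_i w_iz_i|\le D_w$ defines such a set. Guarantees may depend on information available before the first cell, such as static features. In that case we condition on this information.

Let $\mathcal F_{i-1}$ contain everything known just before $Y_i$ is revealed, including $X_i$ and the seed.

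**Definition 2.2 (Conditional coverage risk).** With $p_i=\Pr(e_i=1\mid\mathcal F_{i-1})$, the risk of a procedure is
$$\mathcal R=\sum_{i=1}^n\mathbb E(p_i-\alpha)^2 .$$

Thus $\mathcal R=o(n)$ means that conditional coverage tends to $1-\alpha$ in mean square, on average over the panel. A trivial set has $p_i\in\{0,1\}$, so the expected number of trivial sets is at most $\mathcal R/\alpha^2$. Forcing every cell with $\bar e_i=\alpha$ enforces all two-sided guarantees, but has risk $\sigma^2n$.

### 2.1 JECI algorithm

A *base model* supplies an interval $\widehat C_i(a)$ for each miscoverage level $a\in[0,1]$, without using the seed. Here $\widehat C_i(0)$ is the whole outcome space and $\widehat C_i(1)=\emptyset$. The model's own error is
$$\mathcal R_0=\sum_{i=1}^n\mathbb E\sup_a\big(\Pr(Y_i\notin\widehat C_i(a)\mid\mathcal F_{i-1})-a\big)^2 .$$
This vanishes for an oracle with continuous conditional distributions. We make no assumption about its size.

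JECI has two components. The first steers a binary string into a nonempty target $A\subseteq\{0,1\}^n$. For strings of length $n$, put $V=0$ on $A$ and $V=\infty$ elsewhere. For a shorter string $u$, put
$$V(u)=\min_{a\in[0,1]}\big\{(a-\alpha)^2+aV(u1)+(1-a)V(u0)\big\},\tag{1}$$
with $0\cdot\infty=0$. Let $a(u)$ be a minimiser.

The second component is a *plan*. Given the first $i-1$ bits of a string $b$, a plan declares cell $i$ either ordinary or forced with a value $f\in[0,1]$. Its decisions ignore the bits at forced cells. Define $z_i(b)=b_i-\alpha$ at ordinary cells and $z_i(b)=f-\alpha$ at forced cells. Let $M(b)$ be the number of forced cells.

> **Algorithm 1: JECI**
>
> **Require:** a base model, a level $\alpha$ and guarantees $K_1,\dots,K_m$.
>
> 1. Take the plan and target $A$ given by Proposition 2.5 for $K=8\bigcap_jK_j$.
> 2. Solve (1) for $A$, and let $u$ be the empty string.
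> 3. For $i=1,\dots,n$:
>    - If the plan forces cell $i$ with value $f$, record $f$, issue the randomised trivial set and append $0$ to $u$.
>    - Otherwise issue $\widehat C_i(a(u))$, observe $Y_i$ and append $e_i$ to $u$.

### 2.2 Theory

Proofs are in Appendix A.1. We begin with one arbitrary requirement $e\in A$ on the realised errors. Define $L(A)=-\log\mu(A)$, and let the *price* $\pi(A)$ be the value of $V$ at the empty string.

**Theorem 2.3 (Price of one guarantee).** For every nonempty $A\subseteq\{0,1\}^n$:

1. $\sigma^2L(A)\le\pi(A)\le L(A)/2$.
2. Under any data law, any procedure with $e\in A$ almost surely has $\mathcal R\ge\pi(A)$.
3. The procedure using the levels $a_i=a(e_1\cdots e_{i-1})$ has $e\in A$ on every data set. Under any data law,
$$\mathcal R=\pi(A)+\sum_i\mathbb E(p_i-a_i)^2\le\pi(A)+\mathcal R_0.$$

To combine guarantees we would like a lower bound on the probability of their intersection. That intersection can contain no binary error pattern at all (Appendix A.2). A bound does hold for the difference of two patterns. Let $\nu$ be the law of the difference of two independent Bernoulli$(\alpha)$ variables.

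**Proposition 2.4 (Correlation inequality).** For any two-sided guarantees $K_1,\dots,K_m$,
$$\nu^{\otimes n}\Big(8\bigcap_{j}K_j\Big)\ge\exp\Big(-C\sum_j\ell(K_j)\Big).$$

A typical difference vector vanishes on a constant fraction of the cells, and forcing all of those would cost order $n$. The next result needs far fewer forced cells, and chooses them online.

**Proposition 2.5 (Online rounding).** Let $K$ be a two-sided guarantee with $\nu^{\otimes n}(K)=e^{-\Gamma}$. There is a plan with $z(b)\in(2/\sigma^2)K$ for every $b$, and a target $A=\{b:M(b)\le M_0\}$, such that
$$M_0\le C\Gamma,\qquad L(A)\le C(1+\Gamma).$$

**Theorem 2.6 (Prices add).** Let $K_1,\dots,K_m$ be any two-sided guarantees, and put $\Lambda=1+\sum_j\ell(K_j)$. On every data set, JECI forces at most $C\Lambda$ cells and satisfies
$$z\in\frac{16}{\alpha(1-\alpha)}\,K_j\qquad\text{for all }j .$$
Under every data law,
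$$\mathcal R\le C\Lambda+\mathcal R_0 .$$

In particular, suppose that for each $j$ some procedure achieves $e-\alpha\mathbf 1\in K_j$ almost surely, with risk $r_j$, under even one data law. Then under every law JECI has
$$\mathcal R\le C\Big(1+\sum_jr_j\Big)+\mathcal R_0 .$$

JECI also stays close to the nominal level of the base model. Since $(a_i-\alpha)^2\le2(p_i-\alpha)^2+2(p_i-a_i)^2$, its levels satisfy $\mathbb E\sum_{i\text{ ordinary}}(a_i-\alpha)^2\le2\mathcal R+2\mathcal R_0$.

## 3 Results

Theorem 2.6 reduces the design of a procedure to adding up exponents. Table 1 lists some of them. We then apply it along the two axes of the panel.

**Table 1.** Exponents of common guarantees. Here $D\ge1$ and $\xi=b-\alpha\mathbf 1$ with $b\sim\mu$.

| Guarantee | Upper bound on $\ell$ |
|---|---|
| Exact coverage on a given set of $k$ cells | $\log(k+1)$ |
| Discrepancy at most $D$ on every window of one series | $C(1+T/D^2)$ |
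| Discrepancy at most $D$ on every range of a static real feature, at one date | $C(1+N/D^2)$ |
| $\Vert z\Vert\le2\,\mathbb E\Vert\xi\Vert$, for any given seminorm | $\log 2$ |

### 3.1 Cross-sectional coverage

Finite-sample cross-sectional coverage can be added to any base model and any list of two-sided guarantees.

**Corollary 3.1.** Suppose the $N$ trajectories are exchangeable. Relabel them by an independent uniform permutation, and run JECI and its base model on the relabelled panel. If the guarantees include $\sum_gz_{g,t}=0$ for each $t$, then every original group $h$ satisfies
$$\Pr\big(Y_t^{(h)}\in\widehat C_t^{(h)}\big)=1-\alpha\qquad\text{for all }t\le T .$$
These guarantees add at most $T\log(N+1)$ to $\Lambda$. For a subgroup defined by a group's static features, the same additional amount gives exact coverage conditional on membership. Subgroups may overlap.

With LPCI as the base model, this supplies the finite-sample guarantee left open by Batra et al., under arbitrary temporal dependence.

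### 3.2 Longitudinal coverage

We now also require exact coverage along each series and a uniform bound on all windows. For $D\ge1$, and for all groups, dates and windows, consider
$$\sum_{g}z_{g,t}=0,\qquad\sum_{t}z_{g,t}=0,\qquad\Big|\sum_{t=t_1}^{t_2}z_{g,t}\Big|\le D .\tag{2}$$

**Theorem 3.2 (Optimal price of coverage on both axes).** Put
$$\varepsilon=\frac{\log(N+1)}{N}+\frac{\log(T+1)}{T}+\frac1{D^2}.$$

1. JECI can enforce (2) with $\mathcal R\le CNT\varepsilon+\mathcal R_0$.
2. Its seed can be used so that, on every data set, each series is miscovered $\lfloor\alpha T\rfloor$ or $\lceil\alpha T\rceil$ times. On every window, the realised number of errors of each series is then within $D+1$ of its nominal value.
3. Every procedure enforcing (2) has $\mathcal R\ge cNT\varepsilon$ under every data law.

**Discussion.** Suppose the base model is consistent, in the sense that $\mathcal R_0=o(NT)$, and let $N$, $T$ and $D$ diverge at any rates. Conditional coverage then converges to $1-\alpha$ on average, and the fraction of trivial sets vanishes. Part 2 and Corollary 3.1 hold at every sample size, even if the model is wrong. For comparison, an oracle's window discrepancies reach order $\sqrt T$.

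If outcomes lie in a known bounded range, all intervals have finite width. For unbounded outcomes, any bounded interval can be missed. A coverage guarantee that holds on every data set must then permit some infinite intervals, and the risk bounds their expected number.

## 4 Conclusion

Up to constant factors and a limited amount of randomisation, two-sided coverage guarantees do not conflict. Each can be priced by a calculation with independent coin flips, and one procedure enforces them all for a constant times the total. Cross-sectional and longitudinal coverage are one instance.

The result has several limits. JECI takes exponential time in general, and we have not optimised its constants, which are large for small $\alpha$. The horizon and guarantees must be fixed in advance, which excludes subgroups defined by features that arrive later. The lower bounds concern the sequential protocol of Section 2. An efficient algorithm for explicitly described guarantees is the natural next step.

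## A Supplementary Material

### A.1 Proofs

We write $H$ for entropy and $I$ for mutual information. We use the chain rule, convexity and data processing for relative entropy, together with
$$\tfrac12\|P-Q\|_1^2\le\mathrm{KL}(P\|Q)\le\chi^2(P\|Q),\qquad-\log\mathbb E_Qe^{-\psi}\le\mathrm{KL}(P\|Q)+\mathbb E_P\psi .$$
In particular, $P(A)=1$ implies $\mathrm{KL}(P\|Q)\ge-\log Q(A)$.

For a law $Q$ on $\{0,1\}^n$, put $q_i=Q(b_i=1\mid b_{<i})$. Applying the first two inequalities to each term of the chain rule gives
$$2\,\mathbb E_Q\sum_i(q_i-\alpha)^2\le\mathrm{KL}(Q\|\mu)\le\sigma^{-2}\,\mathbb E_Q\sum_i(q_i-\alpha)^2 .\tag{3}$$

**Proof of Theorem 2.3.** By backward induction in (1), $\pi(A)$ is the minimum of $\mathbb E_Q\sum_i(q_i-\alpha)^2$ over laws $Q$ supported on $A$. The minimum of $\mathrm{KL}(Q\|\mu)$ over these laws is $L(A)$, attained at $\mu(\cdot\mid A)$. Part 1 follows from (3).

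For part 2, take $Q$ to be the law of $e$. Then $q_i=\mathbb E[p_i\mid e_{<i}]$, so Jensen's inequality gives
$$\mathbb E_Q\sum_i(q_i-\alpha)^2\le\mathcal R.\tag{4}$$

For part 3, suppose the current string $u$ has $V(u)<\infty$, and let $a=a(u)$. If $0<a<1$, both continuations have finite value, and optimality gives $V(u1)-V(u0)=-2(a-\alpha)$. Hence
$$V(u)-V(ue_i)=(a-\alpha)^2+2(e_i-a)(a-\alpha).\tag{5}$$
If $a\in\{0,1\}$, then $e_i=a$ and (5) holds again. So $V$ stays finite, and $e\in A$.

The conditional expectation of the right side of (5) is $(p_i-\alpha)^2-(p_i-a)^2$. The left sides sum to $\pi(A)$, which proves the identity. ∎

The correlation inequality rests on the next lemma. It says that a Bernoulli vector can be described, up to an element of $A-A+A-A$, using $O(L(A))$ nats.

**Lemma A.1.** For every nonempty $A\subseteq\{0,1\}^n$ there is a random pair $(\zeta,W)$ with $\zeta\sim\mu$, $W\in A-A+A-A$ and
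$$I(\zeta;\zeta+W)\le C\,L(A).$$

**Proof.** Draw $B^1,\dots,B^4$ independently from $\mu(\cdot\mid A)$, and set $W=B^1-B^2+B^3-B^4$. Let $\mathcal H_{i-1}$ be generated by the first $i-1$ coordinates of all four vectors. Define
$$q_i^k=\Pr(B_i^k=1\mid B^k_{<i}),\qquad\delta_i=\mathbb E(q_i^1-\alpha)^2\le1 .$$
By (3), $\sum_i\delta_i\le L(A)/2$.

*Step 1: a reference law.* Let $\beta_1,\dots,\beta_4$ be independent Bernoulli$(\alpha)$ variables. Let $\omega$ be the law of $\beta_1-\beta_2+\beta_3-\beta_4$, and let $J$ be the joint law of $\beta_4$ and this sum.

We identify a pair $(s,w)$ with $(s,s+w)$ when convenient. In the latter coordinates,
$$J=\mathrm{Bern}(\alpha)\otimes\rho,$$
where $\rho$ is the law of $\beta_1-\beta_2+\beta_3$. In the original coordinates, $J$ gives mass at least $\alpha^4$ to every pair in $\{0,1\}\times\{-2,\dots,2\}$ except $(1,2)$ and $(0,-2)$, which have mass zero.

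Let $\omega_i$ be the law of $W_i$ given $\mathcal H_{i-1}$. Then $\|\omega_i-\omega\|_1\le2\sum_k|q_i^k-\alpha|$, so
$$\mathbb E\|\omega_i-\omega\|_1^2\le64\,\delta_i.\tag{6}$$

*Step 2: couplings.* Call $i$ *regular* if $\omega_i(2)\le\alpha$ and $\omega_i(-2)\le\alpha$. This event belongs to $\mathcal H_{i-1}$. We construct a coupling $J_i$ of $\mathrm{Bern}(\alpha)$ and $\omega_i$.

If $i$ is regular, start from the kernel $h(w)=J(s=1\mid w)$, which has $h(-2)=1$ and $h(2)=0$. The number $\sum_w\omega_i(w)h(w)$ differs from $\alpha$ by at most $\|\omega_i-\omega\|_1$. Raise or lower $h$ on $\{-1,0,1\}$, in one direction only, until this number equals $\alpha$. This is possible because its extreme values are $\omega_i(-2)\le\alpha$ and $1-\omega_i(2)\ge\alpha$. The resulting coupling is supported within the support of $J$, and
$$\|J_i-J\|_1\le3\|\omega_i-\omega\|_1.\tag{7}$$

If $i$ is irregular, let $J_i$ be the independent coupling.

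*Step 3: irregularity has probability $O(\delta_i^2)$.* We have
$$\omega_i(2)=q_i^1(1-q_i^2)\cdot q_i^3(1-q_i^4).$$
If this exceeds $\alpha$, both factors exceed $\alpha=\sigma^2+\alpha^2$. It follows that
$$|q_i^1-\alpha|+|q_i^2-\alpha|>\alpha^2\quad\text{and}\quad|q_i^3-\alpha|+|q_i^4-\alpha|>\alpha^2 .$$
The same conclusion holds if $\omega_i(-2)>\alpha$. These two events are independent, and each has probability at most $4\delta_i/\alpha^4$. Therefore
$$\Pr(i\text{ is irregular})\le16\,\delta_i^2/\alpha^8.\tag{8}$$

*Step 4: the information bound.* Draw $\zeta_i$ from $J_i(\cdot\mid W_i)$ using fresh randomness. Given $\mathcal H_{i-1}$ and $\zeta_{<i}$, the pair $(\zeta_i,W_i)$ has law $J_i$. Hence $\zeta\sim\mu$.

Put $R=\zeta+W$, and define the deterministic laws
$$\rho_i=(1-\delta_i/2)\rho+(\delta_i/2)\,\mathrm{Unif}\{-2,\dots,3\}.$$
The chain rule and convexity give
$$I(\zeta;R)\le\mathrm{KL}\Big(\mathrm{Law}(\zeta,R)\,\Big\|\,\mu\otimes\bigotimes_i\rho_i\Big)\le\sum_i\mathbb E\,\mathrm{KL}\big(J_i\,\|\,\mathrm{Bern}(\alpha)\otimes\rho_i\big).$$

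If $\delta_i=0$, the $i$th term is zero. Otherwise, on the regular event, the divergence is at most
$$\mathrm{KL}(J_i\|J)-\log(1-\delta_i/2)\le\alpha^{-4}\|J_i-J\|_1^2+\delta_i .$$
On the irregular event it is at most $\log(12/(\alpha\delta_i))$, because every atom of the reference law has mass at least $\alpha\delta_i/12$.

By (6), (7) and (8), the $i$th term is at most
$$C\delta_i+C\delta_i^2\log\frac{12}{\alpha\delta_i}\le C\delta_i .$$
Summing over $i$ completes the proof. ∎

**Proof of Proposition 2.4.** Choose $A_j=\{0,1\}^n\cap(x_j+K_j)$ with $L(A_j)=\ell(K_j)$. By symmetry and convexity, $A_j-A_j+A_j-A_j\subseteq4K_j$.

Draw $\zeta\sim\mu$. Given $\zeta$, draw $W^1,\dots,W^m$ independently, using the conditional laws from Lemma A.1 for $A_1,\dots,A_m$. Put $R^j=\zeta+W^j$ and $R=(R^1,\dots,R^m)$. Conditional independence gives
$$I(\zeta;R)=H(R)-\sum_jH(R^j\mid\zeta)\le\sum_jI(\zeta;R^j)\le C\sum_j\ell(K_j).$$

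Let $\zeta'$ be a conditionally independent copy of $\zeta$ given $R$. Both $R^j-\zeta$ and $R^j-\zeta'$ lie in $4K_j$. Thus $\zeta-\zeta'\in8\bigcap_jK_j$ almost surely.

Both $\zeta$ and $\zeta'$ have law $\mu$, so data processing yields
$$-\log\nu^{\otimes n}\Big(8\bigcap_jK_j\Big)\le\mathrm{KL}\big(\mathrm{Law}(\zeta-\zeta')\,\|\,\nu^{\otimes n}\big)\le I(\zeta;\zeta')\le I(\zeta;R).\qquad∎$$

**Proof of Proposition 2.5.** Put $\kappa=2/\sigma^2$, and let $Z$ have law $Q=\nu^{\otimes n}(\cdot\mid K)$. Then $\mathrm{KL}(Q\|\nu^{\otimes n})=\Gamma$, and $\mathbb EZ=0$ by symmetry.

We define the plan through an auxiliary experiment that does not involve the data. Coordinates of $Z$ are *opened* one at a time, and some openings *publish* a bit. All choices of which coordinate to open depend only on the published bits.

Write $\mathbb E_*$ for expectation given the bits published so far, and $O$ for the set of opened coordinates. Put
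$$x=\kappa\,\mathbb E_*Z .$$
By convexity, $x\in\kappa K$ at all times. Initially $x=0$. We maintain $x\in[-\alpha,1-\alpha]^n$.

*Step 1: the plan.* Process $i=1,\dots,n$. If $i\in O$, force cell $i$ with value $\alpha+x_i$. Otherwise define
$$a=\alpha+x_i,\qquad\eta=Z_i-\mathbb E_*[Z_i\mid Z_O],\qquad v=\mathbb E_*\eta^2 .$$

**(a)** If $v<\sigma^2$ or $|x_i|>\alpha/2$, open $i$, publish nothing, and force cell $i$ with value $a$.

If (a) does not apply, consider a candidate bit $b$ with
$$\Pr(b=1\mid Z,\text{ published bits})=a+\frac{a(1-a)}{\kappa v}\,\eta .$$
This is a probability, since $|\eta|\le2\le\kappa v$. We have $\mathbb E_*b=a\in[\alpha/2,3\alpha/2]$, so each value of $b$ has probability at least $\alpha/2$.

Since $b$ is binary, publishing it would change $x$ to
$$x^b=x+\kappa(b-a)\frac{\mathrm{Cov}_*(Z,b)}{a(1-a)}=x+(b-a)\frac{\mathbb E_*[Z\eta]}{v}.$$
Now $\mathbb E_*[Z_k\eta]=0$ for $k\in O$, and $\mathbb E_*[Z_i\eta]=v$. Hence
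$$x^b_k=x_k\quad(k\in O),\qquad x_i^b=b-\alpha.\tag{9}$$

**(b)** If $x_k^b\notin[-\alpha,1-\alpha]$ for some $k$ and some $b\in\{0,1\}$, take the least such $k$. By (9), it is unopened and differs from $i$. Open $i$ and then $k$, publish nothing, and force cell $i$ with value $a$.

**(c)** Otherwise open $i$, publish $b$, and declare cell $i$ ordinary.

The vector $x$ stays in the box. By (9), once a step is complete, the coordinates of $x$ opened so far never change again. Both values of every published bit are possible, so these rules define a plan on all strings. The final value of $x$ is the vector $z$ produced by the plan, which therefore lies in $\kappa K$.

*Step 2: an entropy budget.* When coordinate $k$ is opened, let $O$ be the set opened before it and put $\lambda_k=Q(Z_k\in\cdot\mid Z_O)$.

Given $Z$, the probability of the bits published so far depends only on $Z_O$. Thus $\lambda_k$ is also the law of $Z_k$ given both $Z_O$ and those bits. Assign to this opening the charge
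$$\gamma_k=\mathbb E_*\,\mathrm{KL}(\lambda_k\|\nu)\ge0 .$$
For every order of opening, $Q(Z)=\prod_k\lambda_k(Z_k)$. Dividing by $\nu^{\otimes n}(Z)$ and taking expected logarithms gives
$$\mathbb E\sum_k\gamma_k=\Gamma.\tag{10}$$

*Step 3: lower bounds on charges.* The law $\nu$ has mean $0$ and variance $2\sigma^2$. Any law $\lambda$ on $\{-1,0,1\}$ therefore satisfies
$$|\mathrm{mean}(\lambda)|\le\|\lambda-\nu\|_1,\qquad\mathrm{Var}(\lambda)\ge2\sigma^2-2\|\lambda-\nu\|_1 .$$

By the inequalities of Pinsker and Jensen, opening the current coordinate $i$ always has charge
$$\gamma_i\ge\frac{(a-\alpha)^2}{2\kappa^2}.\tag{11}$$

If $v<\sigma^2$, then $v=\mathbb E_*\mathrm{Var}(\lambda_i)$ gives $\mathbb E_*\|\lambda_i-\nu\|_1>\sigma^2/2$, and so $\gamma_i\ge\sigma^4/8$. Together with (11), this shows that case (a) has charge at least
$$c_0=\frac{\alpha^3}{4\kappa^2}.$$

In case (b), let $y=\mathbb E_*[Z_k\mid Z_O,Z_i]$, which is the mean of $\lambda_k$. The candidate bit is conditionally independent of $Z_k$ given $(Z_O,Z_i)$ and the published bits. So $x_k^b=\kappa\,\mathbb E_*[y\mid b]$. For one value of $b$, of probability at least $\alpha/2$, we have $|x_k^b|>\alpha$. Hence
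$$\gamma_k\ge\tfrac12\mathbb E_*y^2\ge\frac{\mathbb E_*(x_k^b)^2}{2\kappa^2}\ge c_0 .$$

Case (a) creates one forced cell and case (b) creates two. By (10) and (11),
$$\mathbb EM\le\frac{2\Gamma}{c_0},\qquad\mathbb E\sum_{i\text{ ordinary}}(a_i-\alpha)^2\le2\kappa^2\Gamma,\tag{12}$$
where $a_i$ is the value of $a$ at cell $i$.

*Step 4: the target.* Fill the forced positions with independent Bernoulli$(\alpha)$ bits, and let $Q'$ be the law of the resulting string. By (3) and (12),
$$\mathrm{KL}(Q'\|\mu)\le2\kappa^2\Gamma/\sigma^2 .$$

Take $M_0=4\Gamma/c_0$ and $A=\{M\le M_0\}$. Markov's inequality gives $Q'(A)\ge1/2$. Data processing applied to the indicator of $A$ gives
$$\mathrm{KL}(Q'\|\mu)\ge Q'(A)L(A)-\log2 .$$
Thus $L(A)\le C(1+\Gamma)$. ∎

**Proof of Theorem 2.6.** By Proposition 2.4, the set $K=8\bigcap_jK_j$ has $\Gamma\le C\sum_j\ell(K_j)$. Take its plan and target $A$ from Proposition 2.5.

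Membership of $A$ ignores the bits at forced cells, so $V(u0)=V(u1)=V(u)$ at those cells. At ordinary cells (5) holds. Hence $V$ stays finite, and the final string belongs to $A$. This gives at most $C\Lambda$ forced cells, and
$$z\in(2/\sigma^2)K=(16/\sigma^2)\bigcap_jK_j .$$

Summing (5) over the ordinary cells and taking expectations gives
$$\mathbb E\sum_{i\text{ ordinary}}(p_i-\alpha)^2\le\pi(A)+\mathcal R_0\le C\Lambda+\mathcal R_0 .$$
Each forced cell adds at most $1$ to the risk.

For the last assertion, apply Theorem 2.3 to $A_j'=\{b:b-\alpha\mathbf 1\in K_j\}$. It gives $\ell(K_j)\le L(A_j')\le r_j/\sigma^2$. ∎

**Verification of Table 1.** A sum of $k$ bits takes $k+1$ values, so one value has probability at least $1/(k+1)$. This gives the first row. The last row is Markov's inequality.

For the second row, we prove the bound $C(1+T/d^2)$ for every tolerance $2d>0$. The guarantee holds if the centred Bernoulli walk stays in $[-d,d]$.

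Split time into blocks of $\lceil d^2\rceil$ steps. Consider the event that the walk's displacement within a block stays in $[-d/2,d/2]$ and ends with a prescribed sign. By Donsker's theorem, there is $d_0=d_0(\alpha)$ such that this event has probability at least $c$ for either sign, whenever $d\ge d_0$.

In each block, prescribe the sign that points towards the origin. The walk then begins every block in $[-d/2,d/2]$ and never leaves $[-d,d]$. This has probability at least $c^{\lceil T/d^2\rceil}$.

If $d<d_0$, a translate of the guarantee contains all patterns with no errors in this series. So $\ell\le T\log2\le CT/d^2$.

The third row follows from the same argument after sorting the groups by the feature. ∎

**Proof of Corollary 3.1.** The values recorded by JECI do not depend on its seed. Given the relabelled panel, $e_i$ therefore has mean $\bar e_i$.

By exchangeability, the position of group $h$ is uniform and independent of the relabelled panel. Its probability of miscoverage at date $t$ is thus
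$$\frac1N\,\mathbb E\sum_ge_{g,t}=\frac1N\,\mathbb E\sum_g\bar e_{g,t}=\alpha .$$

For a subgroup $S$, impose $\sum_{g\in S}z_{g,t}=0$ at every date. The probability that $h$ belongs to $S$ and is miscovered is then $\alpha\,\mathbb E|S|/N=\alpha\Pr(h\in S)$.

All these guarantees are subspaces, so the dilation in Theorem 2.6 leaves them unchanged. Table 1 bounds their exponents. ∎

**Proof of Theorem 3.2.** *Part 1.* Apply Theorem 2.6 to the $T$ exact date constraints, the $N$ exact series constraints and the $N$ window guarantees with tolerance $\sigma^2D/16$. The bounds just proved give
$$\Lambda\le1+T\log(N+1)+N\log(T+1)+CN(1+T/D^2)\le CNT\varepsilon .$$

*Part 2.* We use systematic sampling (Madow, 1949). Let the seed $U$ be uniform on $[0,1)$. For a given series, let $F_t$ be the sum of its recorded values at forced cells up to date $t$. At a forced cell, choose the trivial set for which
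$$e_{g,t}=\lfloor U+F_t\rfloor-\lfloor U+F_{t-1}\rfloor\in\{0,1\}.$$
Given the data, this has mean $\bar e_{g,t}$, as required.

Over any window, the realised and recorded totals differ by a difference of two fractional parts. They therefore differ by less than $1$, and the claims follow from (2).

*Part 3.* Take any procedure enforcing (2), and let $M$ be its number of forced cells. Each forced cell issues a trivial set, so $\mathbb EM\le\mathcal R/\alpha^2$. By (3) and (4),
$$\mathrm{KL}(\mathrm{Law}(e)\|\mu)\le\mathcal R/\sigma^2\le\mathcal R/\alpha^2 .$$

Suppose $S_1,\dots,S_r$ are disjoint sets of $k$ cells each, with $|\sum_{i\in S_l}z_i|\le d$ for every $l$. Then
$$\psi(e):=\sum_{l=1}^r\Big(\Big|\sum_{i\in S_l}(e_i-\alpha)\Big|-d\Big)_+\le M .$$
The variational inequality for relative entropy and independence under $\mu$ give
$$\frac{2\mathcal R}{\alpha^2}\ge-\log\mathbb E_\mu e^{-\psi}=-r\log\phi(k,d),$$
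where
$$\phi(k,d)=\mathbb E\exp\big(-(|\mathrm{Bin}(k,\alpha)-\alpha k|-d)_+\big).$$

Every binomial atom is at most $C/\sqrt k$, so $\phi(k,d)\le C(d+1)/\sqrt k$. Also $\phi(k,0)<1$ for every $k\ge1$. Together these give $-\log\phi(k,0)\ge c\log(k+1)$.

Taking the sets $S_l$ to be the dates gives $\mathcal R\ge cT\log(N+1)$. Taking them to be the series gives $\mathcal R\ge cN\log(T+1)$.

Finally take $k=\lceil C_1D^2\rceil$, with $C_1=C_1(\alpha)$ large enough that $\phi(k,D)\le1/2$. If $k\le T$, use $N\lfloor T/k\rfloor$ disjoint windows to obtain $\mathcal R\ge cNT/D^2$. If $k>T$, then $NT/D^2\le CN$, and the bound for the series already gives the same conclusion.

Averaging the three bounds proves the result. ∎

### A.2 Additional results

**The sum cannot be reduced in general.** The $T$ exact date constraints each have exponent at most $\log(N+1)$ and are unchanged by dilation. The last proof shows that together they force risk at least $cT\log(N+1)$.

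**Forced cells are necessary.** Take $\alpha=1/2$ and the guarantees $z_1+z_2=0$, $z_2+z_3=0$ and $z_1+z_3=0$. Each has exponent $\log2$. Together they imply $z_1=z_2=z_3=0$, so all three cells must be forced. Repeating this on disjoint triples shows that order $\Lambda$ forced cells can be required.

**Symmetry and convexity are both needed.** By Theorem 2.3 and the central limit theorem, the requirements $\sum_iz_i\ge\sqrt n$ and $|\sum_iz_i|\ge\sqrt n$ each have bounded price as $n\to\infty$. The first is convex and the second is symmetric. No positive dilate of either meets the guarantee $\sum_iz_i=0$, whose exponent is at most $\log(n+1)$.

**Purely one-sided guarantees are simpler.** Suppose each nonempty $A_j\subseteq\{0,1\}^n$ is closed under removing errors. Harris's inequality states that such events satisfy $\mu(\bigcap_jA_j)\ge\prod_j\mu(A_j)$. Theorem 2.3 then enforces all of them with risk at most $\frac12\sum_jL(A_j)+\mathcal R_0$, without dilation or randomisation.
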